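# How often must one switch? The exact cost of logarithmic regret in Markovian bandits with non-observable states

Claude

*Autonomous unpublished manuscript*

## Abstract

In Markovian bandits with non-observable states, a known bound on the bias span gives logarithmic regret with very few switches. We ask how often a learner must switch when it only knows a bound on the *warm-up cost*, the reward that an arm loses by being restarted after a long rest. This cost is at most the bias span. It vanishes for ergodic arms whose dynamics ignore the controller, however slowly they mix. We show that the threshold for logarithmic regret is exactly

$$
\Big(\sum_{a\ne a^*}\frac1{L_a}+\max_{a\ne a^*}\frac1{L_a}\Big)\log T\quad\text{switches},\qquad L_a=\log\frac{1-g_a}{1-g_*},
$$

where $g_a$ is the gain of arm $a$ and $g_*$ is that of the optimal arm $a^*$. Below the threshold, regret is super-logarithmic. An algorithm with logarithmic regret on the whole class comes arbitrarily close to it. For arms that ignore the controller, we also find how the optimal regret diverges at the threshold, with the exact constant. If such arms are known to be self-degrading, the threshold drops to zero and $O(\log\log T)$ switches suffice.

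## 1 Introduction

In stochastic bandits, changing arms is asymptotically free: the optimal regret of Lai and Robbins (1985) can be achieved with $o(\log T)$ switches (Agrawal et al., 1988). When arms carry a hidden state, there is a further reason to switch rarely, since every switch biases the estimate of an arm's long-run reward.

Hira, Boone, Ayesta and Verloop (2026) accordingly study *rarely switching* algorithms for Markovian bandits with non-observable states and constrained decision epochs. Without prior knowledge, consistent algorithms of this kind have regret $\omega(\log T)$. Given a bound on the bias span, their algorithm UCB-NOM has regret $O(\log T)$, and it makes $O(\log\log T)$ switches when the optimal arm is unique.

The bias span mixes two things: how long an arm remembers its own state, and how much it suffers from being left idle. Consider a slowly fading channel that requires a short handshake at each reconnection. Its span is large and hard to know in advance, while the length of the handshake is part of the protocol. If only the second quantity is known, how many switches does logarithmic regret take?

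The answer is a positive multiple of $\log T$, because switches now carry information. A visit of any length may fall within a single bad period of a good arm, and so provides only a bounded amount of evidence against it. The learner has to leave and come back.

### 1.1 Related work

**Prior knowledge in Markovian bandits.** The logarithmic bounds of Tekin and Liu (2012) and Liu et al. (2013) require a constant tuned to the mixing of the chains. The usual substitute is a slowly diverging constant, which gives super-logarithmic bounds (Liu et al., 2013; Hira et al., 2026; Barak et al., 2026). The closest work is Hira et al. (2026), whose model we use. Our lower bound modifies their construction of a hidden state with reward one.

**Mixing bandits.** Audiffren and Ralaivola (2015), Grünewälder and Khaleghi (2019) and Zadorozhnyi et al. (2019) study dependent rewards with known bounds on the mixing coefficients. Spacing samples to weaken their dependence is a classical device, used in the first and last of these works. We determine how many separate visits are needed.

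**Switching constraints.** Instance-dependent results for stochastic bandits find switching costs negligible (Agrawal et al., 1988; Boone and Maillard, 2025). Trade-offs between regret and switches are known in the worst case, for stochastic rewards (Simchi-Levi and Xu, 2019) and adversarial ones (Dekel et al., 2014; Gan, 2026). Our threshold holds instance by instance.

**Techniques.** Our test statistic is a betting martingale (Waudby-Smith and Ramdas, 2024), built from the dual form of the divergence of Honda and Takemura (2010). The number $L_a$ is the value of that divergence at a point mass. We choose the lengths of visits with a virtual queue (Neely, 2010).

### 1.2 Contributions and outline

Section 2 defines the warm-up cost. Section 3 establishes the threshold with a lower bound (Theorem 1) and a matching algorithm (Theorem 4). The threshold depends only on the gains. Section 4 gives the trade-off between switches and pulls near the threshold and for small gaps (Theorem 5). Section 5 shows that self-degradation can remove the threshold (Theorem 6). Proofs not given in the text are in the appendices.

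## 2 Markovian bandits with a bounded warm-up cost

### 2.1 Non-observable states and decision epochs

There is a finite set $\mathcal A$ of at least two arms. Arm $a$ has a finite state space of unknown size and a fixed initial state. In state $s$ its reward law is $F_a(s)$, supported in $[0,1]$, with mean $r_a(s)$. Its state moves by a unichain kernel $P_a^1$ when it is played, and by an arbitrary kernel $P_a^0$ otherwise.

At time $t$ the controller plays $A(t)$ and observes only a reward $R(t+1)\sim F_{A(t)}(S_{A(t)}(t))$. The reward and the transitions of the arms are conditionally independent.

A new arm can be chosen only at a *decision epoch*: at time $1$, or at a time $t$ such that $R(t)$ lies in a given activation set $\mathcal R$. We assume that each $P^1_a$ has a recurrent state $s$ with $F_a(s)(\mathcal R)>0$. The expected wait for an epoch is then bounded, by an unknown constant.

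The *gain* $g_a$ and the *bias* $h_a$ satisfy the Poisson equation $g_a+h_a=r_a+P^1_ah_a$. Write $g_*=\max_a g_a$ and $\Delta_a=g_*-g_a$. An instance is *regular* if it has a unique optimal arm $a^*$ and $g_*<1$. Unless stated otherwise, $C$ and $c$ are positive constants that may depend on the instance and on the parameters of the algorithm.

### 2.2 Regret, switches and consistency

The regret $\mathrm{Reg}(T)$ is the expected loss against the best policy that plays a single arm. Define

$$
N_a(T)=\sum_{t<T}\mathbf 1\{A(t)=a\},\qquad \mathrm{Sw}_a(T)=\sum_{t<T}\mathbf 1\{A(t)=a,\ A(t-1)\ne a\},
$$

where the first action counts as a switch. Let $N(T)=\sum_{a:\Delta_a>0}N_a(T)$. As in Hira et al. (2026, Appendix A.2), the Poisson equation gives

$$
\Big|\mathrm{Reg}(T)-\sum_a\Delta_a\mathbb EN_a(T)\Big|\le\max_a\mathrm{sp}(h_a)\Big(1+\sum_a\mathbb E\,\mathrm{Sw}_a(T)\Big).\tag{1}
$$

An algorithm is *consistent* on a class if $\mathbb EN(T)=o(T^\epsilon)$ for all $\epsilon>0$, on every instance of the class with a unique optimal arm. It is *logarithmic at* an instance if $\mathbb EN(T)=O(\log T)$ there. By (1), for algorithms that make $O(\log T)$ expected switches, these properties are equivalent to the same bounds on the regret.

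An algorithm is *rarely switching* if $\mathrm{Sw}_a(T)\le1+\psi(N_a(T))$ always holds, for a fixed sublinear concave function $\psi$. The same equivalence holds for such algorithms when the optimal arm is unique.

### 2.3 The warm-up cost

The expected shortfall of $n$ consecutive pulls, as a function of the starting state, is

$$
f_{a,n}=ng_a-\sum_{i=0}^{n-1}(P_a^1)^ir_a=(P_a^1)^nh_a-h_a .
$$

**Definition (Warm-up cost).** Let $w_a(k)=\sup_{n\ge0}\max_s\big((P_a^0)^kf_{a,n}\big)(s)$. The *warm-up cost* of arm $a$ is $w_a=\lim_{k\to\infty}w_a(k)$. For $W\ge0$, we denote by $\mathcal M^W$ the class of instances with $\max_aw_a\le W$.

The limit exists by Lemma A.1, and $0\le w_a\le\mathrm{sp}(h_a)$. So a bound on the span is in particular a bound on the warm-up cost.

**Example (Autonomous arms).** Call an arm *autonomous* if $P_a^0=P_a^1$ and this kernel is irreducible and aperiodic. Its stationary law $\pi_a$ satisfies $\pi_af_{a,n}=0$, so $w_a=0$ whatever the span. We write $\mathcal M_{\rm aut}\subset\mathcal M^0$ for the class of instances whose arms are all autonomous.

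**Example (Handshakes).** Add to an autonomous arm a counter that suppresses the first $d$ rewards of each visit. Then $w_a=dg_a\le d$, while the span can be arbitrarily large.

## 3 The number of switches required by logarithmic regret

For a regular instance, set

$$
L_a=\log\frac{1-g_a}{1-g_*}\quad(a\ne a^*),\qquad L_{a^*}=\min_{a\ne a^*}L_a .
$$

### 3.1 A logarithmic lower bound on switches

**Theorem 1 (Lower bound).** *Let $\mathcal M$ be $\mathcal M_{\rm aut}$, or $\mathcal M^W$ for some $W\ge0$. Consider an algorithm consistent on $\mathcal M$ and a regular $M\in\mathcal M$. For every arm $b$ and every $\epsilon>0$,*

$$
\liminf_{T\to\infty}\frac{L_b\,\mathbb E\,\mathrm{Sw}_b(T)+\epsilon\,\mathbb EN(T)}{\log T}\ge1 .
$$

*In particular, if the algorithm is logarithmic at $M$, then $\liminf_T\mathbb E\,\mathrm{Sw}_b(T)/\log T\ge1/L_b$ for every $b$.*

*Proof sketch (complete proof in Appendix B.1).* Give a suboptimal arm $a$ a slowly changing hidden mode. In one mode the arm behaves as before, and in the other it pays $1$. The arm becomes optimal once the first mode has stationary probability below $e^{-L_a}$. The mode evolves whether or not the arm is played, so the warm-up cost does not increase. Finding the first mode again after an absence yields at most about $L_a$ units of information. Staying on the arm yields almost none. ∎

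**Corollary 2.** *A rarely switching algorithm that is consistent on $\mathcal M$ has regret $\omega(\log T)$ on every regular instance of $\mathcal M$.*

*Proof.* The total number of switches is at most $1+2\sum_{a\ne a^*}\mathrm{Sw}_a(T)$. For every $\epsilon>0$, this is at most $\epsilon N(T)+C_\epsilon$. Theorem 1 gives $\mathbb EN(T)/\log T\to\infty$, and (1) concludes. ∎

### 3.2 An algorithm: Rest-and-Probe

The algorithm takes $W$ and an accuracy $\eta\in(0,1)$. Put $\theta=(1+\eta)^{-1/2}$ and $\beta_j=j\log2+\sqrt j$.

Its basic operation, $\mathrm{Run}(a,m)$, plays arm $a$ for $m$ steps and then stays on it until a decision epoch is reached. It returns the average of the first $m$ rewards. We call $m$ the *nominal length* of the call.

**Evidence against an arm.** A *probe* is a call $X=\mathrm{Run}(a,m)$ made after the arm has rested. For $\gamma<1$, its score against the hypothesis $g_a\ge\gamma$ is

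$$
\phi(X,m,\gamma)=\log\Big(1-\theta+\theta\,\frac{1-X}{1-\gamma+W/m}\Big).
$$

The *evidence* $G_a(\gamma)$ is the sum of the scores of all probes of $a$ so far. It is nondecreasing in $\gamma$.

**The length of a probe.** Probes must be long enough to score nearly $L_a$, but their mean length must stay bounded. From estimates $\hat g_b<1$ of the gains, define

$$
\hat\ell_a=\min\Big\{\log\frac{1-\hat g_a}{1-\max_b\hat g_b},\ \frac1\eta\Big\},\qquad \hat\gamma_a=1-(1-\hat g_a)e^{-\theta\hat\ell_a}.
$$

A queue $Q_a$ records how far the scores at level $\hat\gamma_a$ lag behind the target $\theta^2\hat\ell_a$. Probes get longer when the queue grows.

**Sharing rests.** Probes are grouped in rounds, so that one return to the best arm rests all the others. Arm $a$ takes part in a fraction of the rounds proportional to $1/\hat\ell_a$.

> **Algorithm 1: Rest-and-Probe.** Start with the set of leaders $\mathcal L=\mathcal A$, the round counter $\rho=0$, and $n_a=Q_a=0$ for all $a$. In phase $j=1,2,\dots$:
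>
> 1. Set $\mu_b=\mathrm{Run}(b,j^4)$ for each $b\in\mathcal L$, and $\gamma_j=\max_{b\in\mathcal L}\mu_b-1/j$.
> 2. While $\rho<j^2$ and $G_a(\gamma_j)<\beta_j$ for some $a\notin\mathcal L$, increase $\rho$ by one and perform a round:
>    - *Calibrate.* If $\rho\in\{1,4,16,\dots\}$, set $\hat g_b=\frac{\sqrt\rho}{1+\sqrt\rho}\mathrm{Run}(b,\sqrt\rho)$ for every arm $b$.
>    - *Rest.* Call $\mathrm{Run}(b,\rho)$ for one leader $b$.
>    - *Probe.* For each $a\notin\mathcal L$ with $n_a\hat\ell_a<\rho\min_{b\notin\mathcal L}\hat\ell_b$, let $m=1+\lfloor Q_a\rfloor$ and $X=\mathrm{Run}(a,m)$. Increase $n_a$ by one and set $Q_a\leftarrow\big(Q_a+\theta^2\hat\ell_a-\phi(X,m,\hat\gamma_a)\big)^+$.
> 3. Set $\mu_a=\mathrm{Run}(a,j^4)$ for each $a\notin\mathcal L$ with $G_a(\gamma_j)<\beta_j$.
> 4. Among the arms measured in steps 1 and 3, the new leaders are those whose $\mu$ is within $1/j$ of the largest. Call $\mathrm{Run}(b,2^j)$ for one of them.

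Free choices follow a fixed ordering of the arms. The next result shows that the evidence is reliable even though the length of rest an arm needs is unknown.

**Proposition 3 (Validity of the evidence).** *Let $M\in\mathcal M^W$. For every arm $a$ and every $j\ge1$, the probability that $G_a(g_a-\frac1{2j})$ ever reaches $\beta_j$ is at most $C2^{-j}j^{-2}$.*

*Proof.* The $i$-th probe of $a$ occurs in a round $\rho\ge i$. Condition on the full history, states included, at the start of the rest in that round. The decision to probe $a$ and the length $m_i$ are already fixed at that time.

The arm then stays passive for at least $i$ steps. The exact duration depends only on the other arms, so it is independent of the passive trajectory of $a$. Hence the probe starts from a mixture of the laws $(P_a^0)^k(s,\cdot)$ with $k\ge i$. By Lemma A.1(iii),

$$
\mathbb E[1-X_i\mid\text{history}]\le1-g_a+\frac{w_a(i)}{m_i}\le1-g_a+\frac W{m_i}+Ce^{-ci}.
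$$

At level $\gamma=g_a-\frac1{2j}$, the factor $e^{\phi(X_i,m_i,\gamma)}$ therefore has conditional mean at most $1$ once $i>C\log(2j)$. Each earlier factor is at most $2j$. Ville's inequality bounds the probability by $(2j)^{C\log(2j)}e^{-\beta_j}$, which is $O(2^{-j}j^{-2})$. ∎

### 3.3 An upper bound matching the lower bound

**Theorem 4 (Upper bound).** *On every $M\in\mathcal M^W$, Rest-and-Probe satisfies $\mathbb EN(T)=O(\log T)$ and $\mathrm{Reg}(T)=O(\log T)$. If $M$ is regular, then for every arm $b$,*

$$
\limsup_{T\to\infty}\frac{\mathbb E\,\mathrm{Sw}_b(T)}{\log T}\le(1+\eta)\max\Big\{\frac1{L_b},\ \eta\Big\}.
$$

The proof is in Appendix C.3. Summing over $b$ and letting $\eta\to0$, Theorems 1 and 4 give the threshold stated in the abstract. For two arms of gains $0.3$ and $0.4$, it is about $13\log T$ switches. It is the same for every $W$, every activation set and all hidden dynamics with these gains.

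By Corollary 2, rare switching is thus a real restriction on $\mathcal M^W$. Logarithmic regret is achievable on this class, but no consistent rarely switching algorithm achieves it on any regular instance.

## 4 Trading pulls for switches

We now ask what it costs to approach the threshold. For an autonomous arm with kernel $P_a$, the asymptotic variance of the rewards is $\sigma_a^2=\pi_a\varsigma_a$, where

$$
\varsigma_a(s)=\mathrm{Var}\big(F_a(s)\big)+\mathrm{Var}_{s'\sim P_a(s,\cdot)}\big(h_a(s')\big).
$$

Fix a regular $M\in\mathcal M_{\rm aut}$ and an arm $a\ne a^*$. Consider the algorithms that are consistent on $\mathcal M_{\rm aut}$, are logarithmic at $M$, and satisfy

$$
\limsup_T\frac{\mathbb E\,\mathrm{Sw}_a(T)}{\log T}\le\frac x{L_a}.
$$

Let $\mathfrak n_a(x)$ be the infimum of $\limsup_T\mathbb EN_a(T)/\log T$ over these algorithms, with $\inf\emptyset=\infty$.

**Theorem 5 (Trade-off).** *Assume $\sigma_a^2>0$. Then $\mathfrak n_a(x)=\infty$ for $x\le1$. For $x>1$, put $\bar x=\min\{x,2\}$ and $z=L_a(1-1/\bar x)$. As $z\to0$,*

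$$
\mathfrak n_a(x)=\frac{\sigma_a^2}{2(1-g_a)^2L_a^2}\cdot\frac{\bar x^2}{\bar x-1}\cdot\big(1+O(\sqrt z+xz)\big).
$$

*The implicit constants depend only on arm $a$, on $\mathcal R$, and on an upper bound for $L_a$.*

The proof is in Appendices B.2 and C.4. The upper bound uses a version of Algorithm 1 that is tuned to $M$ and remains consistent on the whole class. The theorem covers two regimes.

**Near the threshold.** Fix $M$, assume that all suboptimal arms have $\sigma_a^2>0$, and give each of them the budget $x/L_a$. The tuning handles all arms at once, and the right side of (1) is $O(\log T)$ uniformly as $x\downarrow1$. So the best possible value of $\limsup_T\mathrm{Reg}(T)/\log T$ is asymptotic to

$$
\frac1{x-1}\sum_{a\ne a^*}\frac{\Delta_a\sigma_a^2}{2(1-g_a)^2L_a^2}.
$$

**Small gaps.** Fix arm $a$ and $x>1$, and let $g_*\downarrow g_a$. The whole trade-off is then explicit:

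$$
\mathfrak n_a(x)\sim\frac{2\sigma_a^2}{\Delta_a^2}\times\begin{cases}\dfrac{x^2}{4(x-1)}&\text{if }1<x\le2,\\[2mm]1&\text{if }x\ge2.\end{cases}
$$

Twice the threshold gives the Lai–Robbins constant of a Gaussian arm with variance $\sigma_a^2$. No larger fixed multiple improves on it.

## 5 When rare switching is enough: self-degrading autonomous arms

Let $H_o(t)$ be the history of actions and rewards observed by time $t$. Following Hira et al. (2026), an instance is *self-degrading* if, for every arm $a$ and every controller that respects the decision epochs,

$$
\mathbb E\big[h_a(S_a(t+1))-h_a(S_a(t))\mid H_o(t)\big]\le0\quad\text{on }\{A(t)\ne a\}.
$$

They introduce this condition to ensure that playing a single arm is optimal. For autonomous arms, it also makes probes valid without any rest.

**Theorem 6.** *There is a rarely switching algorithm, using no bound on spans, delays or numbers of states, with $\mathrm{Reg}(T)=O(\log T)$ on every self-degrading instance of $\mathcal M_{\rm aut}$. When the optimal arm is unique, it makes $O(\log\log T)$ expected switches.*

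The proof is in Appendix C.5. This class contains the non-preemptive Gilbert–Elliott channels of Hira et al. (2026), whose spans are unbounded. Corollary 2 still applies at these instances to any algorithm consistent on all of $\mathcal M_{\rm aut}$. The saving therefore comes from knowing that the arms are self-degrading.

## 6 Conclusion

A bound on the warm-up cost can replace a bound on the bias span, at the price of a logarithmic number of switches whose constant depends only on the gains. Our results are asymptotic, and their lower-order terms depend on the hidden dynamics. We have not determined the trade-off of Theorem 5 on $\mathcal M^W$ for $W>0$, nor the threshold for the class of all self-degrading instances in $\mathcal M^W$.

## Appendix A. General results

**Lemma A.1.** *Fix an arm $a$.*

*(i) If a function $\varphi$ of the state has stationary mean $\bar\varphi$ under $P_a^1$, then for every algorithm,*

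$$
\Big|\mathbb E\sum_{t<T}\mathbf 1\{A(t)=a\}\big(\varphi(S_a(t))-\bar\varphi\big)\Big|\le C_\varphi\,\mathbb E\,\mathrm{Sw}_a(T).
$$

*(ii) From any state, the average $X$ of $m$ consecutive rewards satisfies $\mathbb P(|X-g_a|>\epsilon)\le Ce^{-cm\epsilon^2}$ for all $m\ge1$ and $\epsilon>0$.*

*(iii) The sequence $w_a(k)$ is nonincreasing, and $w_a(k)\le w_a+Ce^{-ck}$.*

*Proof.* (i) Solve $\varphi-\bar\varphi=\chi-P_a^1\chi$. In expectation, each summand can be replaced by $\mathbf 1\{A(t)=a\}\big(\chi(S_a(t))-\chi(S_a(t+1))\big)$. These terms telescope over each visit, so $C_\varphi=\mathrm{sp}(\chi)$ works. Taking $\varphi=r_a$ also gives (1).

(ii) The variables $R(t+1)-g_a+h_a(S_a(t+1))-h_a(S_a(t))$ are bounded martingale differences. Their sum differs from $m(X-g_a)$ by at most $\mathrm{sp}(h_a)$. Azuma's inequality gives the claim when $m\epsilon\ge2\,\mathrm{sp}(h_a)$. Otherwise $m\epsilon^2$ is bounded, and it suffices to enlarge $C$.

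(iii) Applying $P_a^0$ cannot increase a maximum, which gives monotonicity. For a suitable integer $d$, the matrices $(P_a^0)^{dk}$ converge geometrically. Since $|f_{a,n}|\le\mathrm{sp}(h_a)$ for all $n$, the sequence $w_a(dk)$ also converges geometrically. Monotonicity extends the bound to all $k$. ∎

## Appendix B. Lower bounds

### B.1 Proof of Theorem 1: adding a slow hidden mode

Take $\mathcal M$, $M$ and the algorithm as in Theorem 1, and fix $a\ne a^*$. The *record* up to time $T$ consists of the actions, the rewards, the states of the other arms, and the state of $a$ at the times when it is played.

**Lemma B.1.** *Let $\tilde M\in\mathcal M$ differ from $M$ at most in the kernels and reward laws of arm $a$, whose gain in $\tilde M$ is $\tilde g<1$. Let $D(T)$ be the relative entropy of the record under $M$ with respect to $\tilde M$, and let $\lambda=\big(\log\frac{1-\tilde g}{1-g_*}\big)^+$. For $b\in\{a,a^*\}$ and every $\epsilon>0$,*

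$$
\liminf_T\frac{\lambda\,\mathbb E\,\mathrm{Sw}_b(T)+\epsilon\,\mathbb EN(T)+D(T)}{\log T}\ge1 .
$$

Theorem 1 is the case $\tilde M=M$. For $b=a^*$, choose the arm $a$ that minimizes $L_a$.

*Proof.* **The alternative instance.** Take $0<q<e^{-\lambda}$ and $\alpha\in(0,1)$. Add to arm $a$ of $\tilde M$ an independent mode in $\{0,1\}$, started at $0$. Under both actions the mode follows the same kernel $\Gamma$: with probability $\alpha$ it is redrawn from the law $(q,1-q)$, and otherwise it is kept. Rewards are unchanged in mode $0$ and equal to $1$ in mode $1$. Call this instance $M'$.

The new gain is $1-q(1-\tilde g)>g_*$, so $a$ is the unique optimal arm of $M'$.

All entries of $\Gamma$ are positive. Hence the product arm is unichain, satisfies our assumption on decision epochs, and is autonomous if the original arm is. Averaging its shortfall over a stationary mode gives $q\tilde f_{a,n}$. The shortfalls are bounded uniformly in $n$, and the mode converges to stationarity during a rest. The new warm-up cost is therefore $q\tilde w_a$, and $M'\in\mathcal M$.

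**An upper bound on the information.** Add to the record the mode at each pull of $a$, with the convention that it is always $0$ under $M$. For a pull at time $t$, let $t'$ be the time of the previous pull of $a$, or $t'=1$ if there is none. Nothing recorded in between depends on the hidden trajectory of $a$. By the chain rule, the relative entropy of the extended record under $M$ with respect to $M'$ is

$$
D'(T)=D(T)+\mathbb E\sum_{t<T:\,A(t)=a}\log\frac1{\Gamma^{t-t'}(0,0)} .
$$

We have $\Gamma^k(0,0)\ge\max\{q,(1-\alpha)^k\}$. At most $\min\{\mathrm{Sw}_a(T),\mathrm{Sw}_{a^*}(T)\}$ of the disjoint intervals $[t',t)$ contain a pull of $a^*$. The other intervals have total length at most $N(T)$. Therefore

$$
D'(T)\le D(T)+\log\frac1q\;\mathbb E\,\mathrm{Sw}_b(T)+\log\frac1{1-\alpha}\;\mathbb EN(T).
$$

**A lower bound on the information.** We use the standard data processing argument (Kaufmann et al., 2016). Let $E=\{N_a(T)\le T/2\}$. Consistency and Markov's inequality give $\mathbb P^M(E)\to1$ and $\mathbb P^{M'}(E)=o(T^{\delta-1})$ for every $\delta>0$. Thus

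$$
D'(T)\ge\mathbb P^M(E)\log\frac1{\mathbb P^{M'}(E)}-\log2\ge(1-o(1))\log T .
$$

To conclude, take $q$ close to $e^{-\lambda}$ and $\alpha$ small, and use $\mathrm{Sw}_b(T)\le N(T)+1$. ∎

### B.2 Proof of Theorem 5: lower bound

Drop the index $a$ from the parameters of the arm, and put $v=\sigma^2/(1-g)^2$. For small $u>0$, define the tilted arm by

$$
F_u(s)(d\xi)=\big(1+u(\xi-r(s))\big)F(s)(d\xi),\qquad P_u(s,s')=\big(1+u(h(s')-Ph(s))\big)P(s,s').
$$

It is autonomous, and its laws have the same null sets as the original ones. We apply Lemma B.1 with this arm in $\tilde M$.

**The gain.** Let $\Pi=\lim_kP^k$. Since $(P_u-P)\Pi=0$,

$$
P_u^k-P^k=\sum_{i=0}^{k-1}P_u^i(P_u-P)(P^{k-1-i}-\Pi)=O(u)\quad\text{uniformly in }k.\tag{2}
$$

In particular $\pi_u-\pi=O(u)$. A direct computation gives $r_u+P_uh-h=g+u\varsigma$. Integrating against $\pi_u$ yields $g_u=g+u\sigma^2+O(u^2)$.

Put $y=u\sigma^2/(1-g)$. When $y\le L$, the quantity $\lambda$ of Lemma B.1 satisfies $\lambda\le L-y+Cy^2$.

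**The relative entropy.** A pull in state $s$, together with the next transition if the visit continues, contributes at most $u^2\varsigma(s)/2+Cu^3$ to $D(T)$.

The first state of a visit contributes $\mathrm{KL}(P^k(s,\cdot)\|P_u^k(s,\cdot))$ for some $k$ and $s$. The two laws have the same support, and the positive entries of $P^k$ are bounded below uniformly in $k$. By (2) and the inequality $\mathrm{KL}\le\chi^2$, this contribution is at most $Cu^2$.

Since $u^2\sigma^2=y^2/v$, Lemma A.1(i) applied to $\varsigma$ gives

$$
D(T)\le\frac{y^2}{2v}(1+Cy)\,\mathbb EN_a(T)+Cy^2\,\mathbb E\,\mathrm{Sw}_a(T).
$$

**Conclusion.** Take an algorithm as in the definition of $\mathfrak n_a(x)$, and let $n=\limsup_T\mathbb EN_a(T)/\log T$, which is finite. Lemma B.1 with $\epsilon\to0$ shows that, for all small $y\le L$,

$$
1\le\frac xL\,(L-y+Cy^2)+n\,\frac{y^2}{2v}(1+Cy).
$$

- If $x\le1$, this fails as $y\to0$, so no such algorithm exists.
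- If $1<x\le2$, take $y=2z=2L(x-1)/x\le L$. The first term on the right is $2-x+2C(x-1)y$. Hence $n\ge\frac{vx^2}{2L^2(x-1)}(1-O(z))$.
- If $x>2$, take $y=2z=L$. This gives $n\ge\frac{2v}{L^2}(1-O(xz))$. ∎

## Appendix C. Upper bounds

Fix $M\in\mathcal M^W$. We keep the notation $L_a=\log\frac{1-g_a}{1-g_*}\in(0,\infty]$ for suboptimal arms when $M$ is not regular.

The first $J=\lceil\log_2T\rceil$ phases cover the horizon $T$. Given the history at its start, a call to Run exceeds its nominal length by at most a constant in expectation. This constant depends only on the arm and on $\mathcal R$. It is therefore enough to count calls and nominal lengths in these $J$ phases.

### C.1 Clean phases

Phase $j$ is *clean* if two conditions hold. First, the leaders are exactly the optimal arms at both its start and its end. Second, every $\mu_b$ measured in it is within $\frac1{2j}$ of $g_b$.

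**Lemma C.1.** *Phase $j$ fails to be clean with probability at most $C2^{-j}j^{-2}$. In particular, the last unclean phase $J_0$ has finite moments of all orders.*

*Proof.* By Lemma A.1(ii), the second condition fails with probability at most $Ce^{-cj^2}$. When it holds, $\gamma_j\le g_*-\frac1{2j}$. Outside the events of Proposition 3, every optimal arm is then measured in step 1 or step 3. If $2/j$ is smaller than every positive gap, step 4 selects exactly the optimal arms. Apply this to phases $j-1$ and $j$, and enlarge $C$ to cover small $j$. ∎

If all arms are optimal, clean phases contain no round. There are then $O(J)$ expected calls, and (1) proves Theorem 4. From now on, assume that some arm is suboptimal.

### C.2 From the growth of evidence to the number of switches

Given positive rates $\kappa_a$ for the suboptimal arms, write $\kappa=\min_a\kappa_a$ and $p_a=\kappa/\kappa_a$. Consider the following property.

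**(P)** For every $\delta\in(0,\kappa)$, there are a level $\gamma^\circ<g_*$ and a random integer $\nu\ge1$ with finite moments of all orders such that, at the end of every round $\rho\ge\nu$ and for every suboptimal $a$,

$$
n_a\le(p_a+\delta)\rho\qquad\text{and}\qquad G_a(\gamma^\circ)\ge(\kappa-\delta)\rho .
$$

**Lemma C.2.** *Under (P), and after enlarging $\nu$, the following hold for the first $J$ phases.*

*(a) The number of rounds satisfies $\bar\rho\le\nu+1+\beta_J/(\kappa-\delta)$.*

*(b) A suboptimal arm $a$ is probed at most $(1+o(1))\log T/\kappa_a$ times in expectation.*

*(c) In expectation, the other calls on suboptimal arms number $O(\log\log T)$ and have total nominal length $O(\sqrt{\log T})$.*

*Consequently $\mathbb E\,\mathrm{Sw}_a(T)\le(1+o(1))\log T/\kappa_a$ for suboptimal $a$. If the optimal arm is unique, then $\mathbb E\,\mathrm{Sw}_{a^*}(T)\le(1+o(1))\log T/\kappa$.*

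*Proof.* Add $J_0^2$ and a constant to $\nu$, so that every phase with $j^2>\nu$ is clean and satisfies

$$
\gamma_j\ge g_*-\frac3{2j}\ge\gamma^\circ,\qquad\beta_j\le(\kappa-\delta)j^2 .
$$

Suppose that round $\rho+1$ starts in phase $j$, with $\rho\ge\nu$. Then $j^2>\nu$, and the loop condition together with (P) gives $(\kappa-\delta)\rho<\beta_j$. This proves (a).

Arm $a$ is probed at most $\nu+(p_a+\delta)\bar\rho$ times. Since $\beta_J\sim\log T$ and $\delta$ is arbitrary, (b) follows.

Step 3 is empty when $j^2>\nu$. Indeed, if the loop stops at $\rho=j^2$, every non-leader has evidence at least $(\kappa-\delta)j^2\ge\beta_j$. The calls in (c) are thus of three kinds:

- Calibrations. They number $O(\log(2+\bar\rho))$ and have total nominal length $O(\sqrt{\bar\rho})$.
- Rests and runs of length $j^4$ in phases with $j^2\le\nu$. Their total nominal length is at most polynomial in $\nu$.
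- Runs of length $2^j$ in unclean phases. Their expected total nominal length is at most $C\sum_jj^{-2}$.

This proves (c). Each switch onto $a$ begins a call on $a$, which gives the bound on $\mathrm{Sw}_a$. Each switch onto $a^*$ after time $1$ ends a string of consecutive calls on suboptimal arms. The probes of one round in a clean phase belong to a single string. Hence $\mathrm{Sw}_{a^*}(T)$ is at most $1+\bar\rho+|\mathcal A|\nu$ plus the number of calls in (c). ∎

### C.3 Proof of Theorem 4: stability of the probe lengths

Let $\ell_a=\min\{L_a,1/\eta\}$. Let $m_{a,i}$ be the nominal length of the $i$-th probe of $a$, or $0$ if that probe never occurs.

**Lemma C.3.** *Property (P) holds with $\kappa_a=\theta^2\ell_a$. Moreover, $\sup_i\mathbb E\,m_{a,i}^2<\infty$ for every suboptimal $a$.*

*Proof.* **Accurate estimates.** Put $\bar\gamma_a=1-(1-g_a)e^{-\theta\ell_a}$, which is less than $g_*$. Fix $\gamma^\circ$ strictly between $\max_a\bar\gamma_a$ and $g_*$, and fix a small $\delta'>0$. By strict concavity of the logarithm,

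$$
\lim_{m\to\infty}\phi(g_a,m,\bar\gamma_a)=\log\big(1-\theta+\theta e^{\theta\ell_a}\big)>\theta^2\ell_a .
$$

Call the estimates *accurate* if $|\hat g_b-g_b|\le\epsilon$ for all $b$. By continuity, there are $\epsilon,d>0$ and $m_0$ such that accurate estimates satisfy, for each suboptimal $a$,

$$
\hat\gamma_a\le\gamma^\circ,\qquad\theta^2\hat\ell_a\ge\kappa_a-\delta',\qquad\Big|\frac{\min_{b:\Delta_b>0}\hat\ell_b}{\hat\ell_a}-p_a\Big|\le\delta',
$$

and also

$$
\phi(X,m,\hat\gamma_a)\ge\theta^2\hat\ell_a+d\quad\text{whenever }X\le g_a+\epsilon\text{ and }m\ge m_0.\tag{3}
$$

Let $I$ be the last round that uses inaccurate estimates or belongs to an unclean phase, or $0$ if there is none. The calibration at round $4^k$ is inaccurate with probability at most $Ce^{-c2^k}$. Rounds in unclean phases have index at most $J_0^2$. So $I$ has finite moments of all orders.

**The queue.** Fix a suboptimal arm $a$. Let $X_i$ and $m_i$ be the outcome and length of its $i$-th probe, and let $Q_i$ be the queue after that probe. A probe raises the queue by at most $B=1/\eta-\log(1-\theta)$.

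Set $\xi_i=\mathbf 1\{m_i\ge m_0,\ X_i>g_a+\epsilon\}$, with $\xi_i=0$ if the probe never occurs, and set $D_i=(B+d)\xi_i-d$. By Lemma A.1(ii), we may enlarge $m_0$ so that $D_i$ has conditional mean at most $-d/2$. Define

$$
U_n=\max_{0\le k\le n}\sum_{k<i\le n}D_i,\qquad\text{so that }U_n=(U_{n-1}+D_n)^+ .
$$

Azuma's inequality gives, uniformly in $n$,

$$
\mathbb P(U_n>t)\le\sum_{l\ge1}e^{-c(t+ld/2)^2/l}\le Ce^{-c't}.\tag{4}
$$

A probe of index $i>I$ occurs after round $I$. If also $m_i\ge m_0$, then (3) gives $Q_i\le(Q_{i-1}+D_i)^+$. Let $k\le n$ be the last index with $k\le I$ or $m_k<m_0$. Then $Q_k\le BI+m_0+B$, and induction from $k$ gives

$$
Q_n\le BI+m_0+B+U_n .\tag{5}
$$

Together with (4), this bounds the second moments of the lengths.

**The evidence.** Each of the first $I$ probes scores at least $-B$. By the queue recursion, the scores of probes $I+1,\dots,n$, taken at their levels $\hat\gamma_a$, sum to at least $(\kappa_a-\delta')(n-I)-Q_n$. Raising these levels to $\gamma^\circ$ can only increase the scores. By (5), after $n$ probes,

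$$
G_a(\gamma^\circ)\ge(\kappa_a-\delta')n-C(1+I)-U_n .\tag{6}
$$

**The number of probes.** In a round $\rho>I$, arm $a$ is probed if $n_a<(p_a-\delta')\rho$, and it is not probed if $n_a\ge(p_a+\delta')\rho$. Since $p_a\le1$, induction shows that at the end of round $\rho$,

$$
|n_a-p_a\rho|\le\delta'\rho+I+1 .\tag{7}
$$

By (4), the last $\rho$ for which $C(1+I)+\max_{n\le\rho}U_n>\delta'\rho$ has finite moments of all orders. Take $\nu$ beyond this index for every suboptimal arm. For $\delta'$ small enough, (6) and (7) give (P). ∎

We can now prove Theorem 4. Since $1/\kappa_a=(1+\eta)\max\{1/L_a,\eta\}$, Lemma C.2 gives the bounds on switches. By the Cauchy–Schwarz inequality and Lemma C.2(a),

$$
\mathbb E\sum_{i\le\bar\rho}m_{a,i}\le C\sum_{i\ge1}\mathbb P(\bar\rho\ge i)^{1/2}=O(\log T).
$$

With Lemma C.2(c), this gives $\mathbb EN(T)=O(\log T)$. The total number of calls on all arms is $O(J+\bar\rho)$. So (1) gives $\mathrm{Reg}(T)=O(\log T)$, including when several arms are optimal. ∎

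### C.4 Proof of Theorem 5: upper bound

**The score of a stationary probe.** Fix a suboptimal arm $a$ and a length $m\ge2$. Take $W=0$ and $\theta=1-m^{-2}$. Let $X$ be the average of $m$ rewards from a stationary start, and put

$$
\kappa_a=\mathbb E\,\phi(X,m,g_*),\qquad Z=\frac{1-X}{1-g_a},\qquad v=\frac{\sigma_a^2}{(1-g_a)^2}.
$$

We have $\mathbb EZ=1$. The martingale in the proof of Lemma A.1(ii) has variance $m\sigma_a^2$, so $\mathbb E(Z-1)^2=v/m+O(m^{-3/2})$. That lemma also gives $\mathbb E|Z-1|^3=O(m^{-3/2})$ and $\mathbb P(Z<1/2)\le Ce^{-cm}$.

The score is always at least $-2\log m$. On $\{Z\ge1/2\}$, it is at least

$$
L_a+\log\theta+\log Z\ge L_a+\log\theta+(Z-1)-\tfrac12(Z-1)^2-3|Z-1|^3 .
$$

Taking expectations,

$$
\kappa_a\ge L_a-\frac v{2m}-Cm^{-3/2}.\tag{8}
$$

**A tuned algorithm.** For each suboptimal arm $b$ of $M$, choose a length $m_b$ such that $\kappa_b>0$, which (8) permits. Modify Algorithm 1 by omitting calibrations and queues. Arm $b$ always uses the length $m_b$, the parameter $\theta=1-m_b^{-2}$ and the weight $\hat\ell_b=\kappa_b$. For $a^*$, use length $2$, $\theta=1/2$ and weight $1$.

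The proofs of Proposition 3 and Lemma C.1 apply unchanged on every instance of $\mathcal M_{\rm aut}$. A clean phase spends nominal time $O(j^4)$ on suboptimal arms. Hence $\mathbb EN(T)=O(\log^5T)$ on every such instance, and the algorithm is consistent.

On $M$, property (P) holds with the rates $\kappa_b$. Indeed, (7) holds with $I=J_0^2$. The $i$-th probe of $b$ follows a rest of at least $i$ steps, so its conditional starting law tends to $\pi_b$, uniformly in the history. For $\gamma^\circ$ close to $g_*$ and all $i$ beyond a constant, its score is therefore bounded and has conditional mean at least $\kappa_b-\delta'$. By Azuma's inequality, the evidence after $n$ probes falls below $(\kappa_b-2\delta')n$ with probability at most $Ce^{-cn}$. Together with (7), this gives (P).

By Lemma C.2, the algorithm is logarithmic at $M$, and for every suboptimal $a$,

$$
\limsup_T\frac{\mathbb E\,\mathrm{Sw}_a(T)}{\log T}\le\frac1{\kappa_a},\qquad\limsup_T\frac{\mathbb EN_a(T)}{\log T}\le\frac{m_a+C}{\kappa_a},
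$$

where $C$ bounds the expected wait for an epoch on arm $a$.

Choose $m_a=\lceil\frac v{2z}(1+C'\sqrt z)\rceil$ with $C'$ large. For small $z$, (8) gives $\kappa_a\ge L_a-z=L_a/\bar x$. The switching budget is met, and

$$
\mathfrak n_a(x)\le\frac{v\bar x}{2zL_a}\big(1+O(\sqrt z)\big)=\frac{v}{2L_a^2}\cdot\frac{\bar x^2}{\bar x-1}\big(1+O(\sqrt z)\big).\qquad∎
$$

### C.5 Proof of Theorem 6: probing without rests

**Every decision epoch is a valid starting point.** Fix an algorithm, a time $t$ and an arm $a$ with kernel $P$. Consider the controller that follows the algorithm, except that it abandons $a$ forever at time $t$ if $t$ is a decision epoch.

Since $Ph_a-h_a=g_a-r_a$, the self-degrading property at time $t+k$ and the tower property give, whenever $t$ is an epoch,

$$
\mathbb E\big[(P^kr_a)(S_a(t))\mid H_o(t)\big]\ge g_a\qquad\text{for all }k\ge0 .
$$

The left side depends only on the process up to time $t$, so the inequality also holds under the original algorithm. As $P$ is also the active kernel, every probe satisfies $\mathbb E[X\mid H_o]\ge g_a$ at its start.

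With $W=0$, the process $e^{G_a(g_a-1/(2j))}$ is thus a supermartingale for the observed history. Proposition 3 and Lemma C.1 hold without any rest.

**The algorithm.** Run Algorithm 1 with $W=0$ and $\eta=1/2$, replacing each round by a *batch*. A batch sets $\rho\leftarrow\max\{1,4\rho\}$ and calibrates. It then probes each non-leader $a$ repeatedly until $n_a=\rho$, with the same rule for lengths and queues.

Every visit to an arm $b$ begins with a run of length $j^4$, a run of length $2^j$, a calibration, or a batch of probes. The number of visits of the first kind is $O(1+N_b^{1/4})$, and for each other kind it is $O(\log(2+N_b))$. The constants are universal, so the algorithm is rarely switching.

**Regret and switches.** Let $I$ be the largest value of $\rho$ set by a batch that uses inaccurate estimates or lies in an unclean phase. It again has finite moments of all orders, since $\rho\le4j^2$ in phase $j$.

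The proofs of (4), (5) and (6) do not use rests, so these bounds still hold. After a batch with $\rho>I$, every suboptimal arm has $n_a=\rho$. This gives the evidence bound in (P). The proof of Lemma C.2 then yields part (c) of that lemma, and shows that the counter after $J$ phases satisfies

$$
\bar\rho\le4\Big(\nu+1+\frac{\beta_J}{\kappa-\delta}\Big).
$$

As at the end of Appendix C.3, it follows that $\mathrm{Reg}(T)=O(\log T)$.

Finally, there are $O(\log(2+\bar\rho))$ batches. With Lemma C.2(c), the expected number of visits to suboptimal arms is $O(\log\log T)$. When the optimal arm is unique, the total number of switches is at most one plus twice the number of these visits. ∎
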